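# On Linearity of $L_p$ Optimal Estimation at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which source and noise distributions keep the optimal estimator linear however the noise is scaled? Under mean square error, a continuum of stable laws do so. This paper answers the question for $L_p$ distortion with any real $p>2$. Under one integrability condition, there are exactly three families: the Gaussian law, Student's law with $p-1$ degrees of freedom, and the inverse chi-square law with $p-1$ degrees of freedom. At $p=2$ these become the Gaussian, Cauchy and Lévy laws. No smoothness, symmetry or tail regularity is assumed. It follows that one finite moment of order $p-1$, for either the source or the noise, forces both to be Gaussian, and that this order is sharp. The Student solution extends to vector spaces, where one linear estimator is optimal for the $p$th power of every norm.

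## I. Introduction

Suppose that a source $X$ is to be estimated from $Y=X+tZ$, where $Z$ is independent noise and $t>0$ sets the signal to noise ratio (SNR). If the optimal estimator is linear for every $t$, a receiver can follow a changing channel by adjusting one gain. Under mean square error (MSE), this property is classically tied to stable laws [2]. For instance, if $X$ and $Z$ share a symmetric stable law of index $\beta$, the conditional mean is $Y/(1+t^\beta)$ [3]. We ask what replaces the stable laws when the error is measured by its $p$th power.

Akyol, Viswanatha and Rose [1] characterized linearity at a given SNR, for even $p$ and finite $p$th moments, by a differential equation in the two characteristic functions. They also studied linearity at several SNR values, where their moment assumption leads only to the Gaussian pair. Barnes, Dytso, Liu and Poor [4], [5] treated real $p$, with Gaussian noise and a fixed SNR. They proved that linearity forces a Gaussian source for $1\le p\le2$, and constructed non-Gaussian sources for $p>2$. Recent work on heavy tails [3] concerns stable vectors and other criteria. To our knowledge, no non-Gaussian pair was known to have a linear $L_p$ optimal estimator at every SNR for any $p\ne2$.

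There are three results. First, we exhibit two such pairs for every $p>1$. Second, and mainly, we prove that for $p>2$ these and the Gaussian pair are the only ones, subject to the integrability condition (1) below. Both distributions are unknown in this theorem, as is the dependence of the gain on the SNR. Third, we extend the Student pair to vectors and arbitrary norms.

Section II sets up the problem and Section III gives the classification. Section IV draws consequences, Section V treats vectors, and Section VI concludes. The longer proofs are in the appendices.

## II. Review of $L_p$ Optimal Estimation

### A. Preliminaries and Notation

Let $X$ and $Z$ be independent, with densities $f$ and $g$. They need not be centered. For $p>1$ put
$$n=p-1,\qquad \phi(x)=|x|^n\operatorname{sgn}x.$$
We write $x_+^q$ for $x^q$ if $x>0$ and $0$ otherwise, and $x_-^q=(-x)_+^q$. The letters $c,C$ denote positive constants that may change from line to line.

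A large source value can be hidden by a large noise value of opposite sign. Our standing assumption limits this effect:
$$\mathbb E W^n<\infty,\qquad W=\min(|X|,|Z|)\,\mathbf 1\{XZ<0\}.\tag{1}$$
It holds if either variable has a finite moment of order $n$, if both have one of order $n/2$, or if both are bounded on the same side. For densities with power tails, it is exactly the condition for the posterior risk to be finite. We use it through the inequality
$$|X|\le |Y|+\max(1,t)W.\tag{2}$$

We also need the standard *smoothing property* of fractional integrals. Let $\sigma>0$, and suppose that the convolution of a density with $x_\pm^{\sigma-1}$ is locally integrable. On any open set where the density is in the Sobolev space $H^s_{\rm loc}$, the convolution is in $H^{s+\sigma}_{\rm loc}$. Indeed, the kernel is smooth off the origin, and after a smooth cutoff its Fourier transform is $O(|\omega|^{-\sigma})$. Every density is in $H^s$ for $s<-1/2$.

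### B. Optimality Condition

The optimal estimate $h(y)$ minimizes the posterior risk $\mathbb E\{|X-a|^p\mid Y=y\}$ over $a$. If this risk is infinite, we subtract $|X|^p$ inside the expectation. By (1) and (2), the result is finite for almost every observation. It is strictly convex in $a$, so $h(Y)=kY$ if and only if $\mathbb E\{\phi(X-kY)\mid Y\}=0$. Equivalently,
$$\mathbb E\{\phi(X-kY)\psi(Y)\}=0\tag{3}$$
whenever the product is integrable.

**Definition.** A pair $(X,Z)$ satisfying (1) is *fully matched* if for every $t>0$ there is a real $k(t)$ such that $h(Y)=k(t)Y$.

**Lemma 1.** *If $(X,Z)$ is fully matched, then so is $(Z,X)$, with gain $1-k(1/t)$. Moreover, $k(t)\to1$ as $t\to0$, and $k(t)\to0$ as $t\to\infty$.*

*Proof.* The first claim follows from $tZ-(1-k)Y=-(X-kY)$. Suppose that $(1-k)/(1+|k|)$ has a nonzero limit along some sequence $t\to0$. Divide (3) by $(1+|k|)^n$ and pass to the limit, using (2) for domination. Then $\mathbb E\{\phi(X)\psi(X)\}=0$ for all continuous $\psi$ of compact support, which is impossible. Hence $k(t)\to1$. The other limit follows by exchanging $X$ and $Z$. ∎

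## III. Conditions for Linearity at Every SNR

### A. Existence of Fully Matched Pairs

**Theorem 1.** *Let $p>1$, and let $X$ and $Z$ have the same density from the table below. Then the posterior risk is finite and, for every $t>0$, the optimal estimator is*
$$h(Y)=\frac{Y}{1+t^\beta}.$$

| Law | Density, up to a constant | $\beta$ |
|---|---|---|
| Gaussian | $e^{-x^2/2}$ | $2$ |
| Student | $(1+(x-\mu)^2)^{-p/2}$, $\ \mu\in\mathbb R$ | $1$ |
| Inverse chi-square | $x^{-(p+1)/2}e^{-1/x}$, $\ x>0$ | $1/2$ |

*Proof.* Condition (1) and finiteness of the posterior risk are immediate. The Gaussian case is classical [6], since the posterior is symmetric about its mean.

In the Student case, a common shift of $X$ and $Z$ shifts $Y/(1+t)$ by the same amount, so take $\mu=0$. Put $u=y/(1+t)$ and $d=1+u^2$. The posterior density of $w=X-u$ is proportional to $(P_1P_2)^{-p/2}$, where
$$P_1(w)=d+2uw+w^2,\qquad P_2(w)=t^2d-2tuw+w^2.$$
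As in the theory of the Cauchy law [7], we use a Möbius map. For $w^*=-td/w$,
$$P_1(w^*)=\frac{d\,P_2(w)}{w^2},\qquad P_2(w^*)=\frac{t^2d\,P_1(w)}{w^2}.\tag{4}$$
This map preserves $P_1P_2/w^2$ and the measure $dw/|w|$, and it reverses the sign of $w$. Therefore
$$\int\phi(w)(P_1P_2)^{-p/2}\,dw=\int\operatorname{sgn}(w)\Big(\frac{P_1P_2}{w^2}\Big)^{-p/2}\frac{dw}{|w|}=0.$$

In the last case, the posterior density on $(0,y)$ is proportional to $[x(y-x)]^{-1-n/2}e^{-1/x-t/(y-x)}$. Put $\eta=\sqrt t$, $k=1/(1+\eta)$ and $x=y/(1+\eta e^s)$. Then $|dx|=x(y-x)\,ds/y$, and
$$\frac1x+\frac t{y-x}=\frac{1+\eta^2+2\eta\cosh s}{y},\qquad \frac{x-ky}{\sqrt{x(y-x)}}=-\frac{2\sqrt\eta}{1+\eta}\sinh\frac s2.$$
So $\mathbb E\{\phi(X-ky)\mid Y=y\}$ is the integral of an odd function of $s$, and vanishes. ∎

**Remark.** The two non-Gaussian pairs have infinite risk when averaged over $Y$. As for stable laws under MSE, optimality holds separately for each observation.

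### B. Uniqueness of the Three Families

**Theorem 2.** *Let $p>2$ be real, and let $X,Z$ be independent with densities and satisfy (1). The $L_p$ optimal estimator is linear for every $t>0$ if and only if, for some constants with $ab>0$, the variables $X/a$ and $Z/b$ have the same density from Theorem 1. In that case*
$$k(t)=\frac1{1+(bt/a)^\beta}.$$

Sufficiency is Theorem 1 after scaling. For necessity, assume in the rest of this section and in the appendices that $n>1$ and that $(X,Z)$ is fully matched. Define
$$\alpha=\sup\{r\ge0:\mathbb E|X|^r+\mathbb E|Z|^r<\infty\},\qquad T(R)=\mathbb P(|X|>R)+\mathbb P(|Z|>R).$$
The three families will correspond to $\alpha>n$, $\alpha=n$ and $\alpha<n$. We first show that, when $\alpha$ is finite, the tails determine the gain.

**Lemma 2.** *Suppose that $\alpha<\infty$. Then $\alpha>0$, and the following hold after $Z$ is multiplied by a suitable positive constant.*

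*(a) $k(t)=1/(1+t^\beta)$, where $\beta=\alpha/n$.*

*(b) There are $R_j\to\infty$, $\epsilon_j\to0$ and $c_\pm\ge0$, not both zero, such that*
$$T(sR_j)\le T(R_j)\,s^{-\alpha}e^{\epsilon_j|\log s|}\qquad(s\ge1/R_j),\tag{5}$$
$$\lim_j\frac{\mathbb P(\pm X>xR_j)}{T(R_j)}=\lim_j\frac{\mathbb P(\pm Z>xR_j)}{T(R_j)}=\frac{c_\pm}{\alpha}x^{-\alpha}\qquad(x>0).\tag{6}$$
*On a side where $c_\pm>0$, neither variable has a finite moment of order above $\alpha$.*

*(c) If $\alpha<n$ and $c_+>0$, then $\mathbb EX_-^r+\mathbb EZ_-^r<\infty$ for $0<r<n-\alpha$.*

*Proof.* See Appendix A. ∎

We adopt this scaling of $Z$ whenever $\alpha<\infty$.

### C. Light Tails: The Gaussian Pair

**Lemma 3.** *If $\alpha>n$, then $X$ and $Z$ are zero mean Gaussian.*

*Proof.* For small $t$, put $a=(1-k)/(kt)$ and $M(w)=\mathbb E\phi(w-Z)$. Condition (3) reads $\mathbb E\{\phi(aX-Z)\psi(X+tZ)\}=0$ for bounded $\psi$. Taking $\psi=1$ gives $\mathbb EM(aX)=0$. Hence
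$$\operatorname{Cov}(M(aX),\psi(X))=\mathbb E\{\phi(Z-aX)[\psi(X+tZ)-\psi(X)]\}.\tag{7}$$
The derivative $M'(w)=n\mathbb E|w-Z|^{n-1}$ is bounded away from zero, and $|\phi(u)-\phi(v)|\ge2^{1-n}|u-v|^n$. Thus
$$|M(u)-M(v)|\ge c(|u-v|+|u-v|^n).$$
Take $\psi=\tanh$, and write the covariance using two independent copies of $X$. For $0<\delta\le1$ with $\delta<\alpha-n$, (7) yields
$$c(|a|+|a|^n)\le C(1+|a|^n)t^\delta,$$
so $a=O(t^\delta)$ as $t\to0$.

If $\alpha\le n+1$, Lemma 2 gives $a=t^{(\alpha-n)/n}$. This is a contradiction, because $n>1$ allows $\delta>(\alpha-n)/n$. Hence $\alpha>p$ and $a=O(t)$.

Choose $t\to0$ so that $a/t\to a_0$, and divide (7) by $t$. For bounded $\psi$ with bounded continuous derivative, dominated convergence gives
$$a_0M'(0)\operatorname{Cov}(X,\psi(X))=\mathbb E|Z|^p\;\mathbb E\psi'(X).$$
The choice $\psi=\tanh$ shows that $a_0>0$. This is Stein's identity, and taking $\psi(x)=e^{i\omega x}$ shows that $X$ is Gaussian. By Lemma 1, so is $Z$. The optimal estimator is then the conditional mean, whose intercept vanishes for every $t$ only if both means are zero. ∎

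### D. Critical Tails: The Student Pair

**Lemma 4.** *If $\alpha=n$, then $X$ and $Z$ have the same Student law with $n$ degrees of freedom.*

*Proof.* For $-1<q<n$ define
$$A_q^\pm(y)=\frac{\mathbb E(X-y)_\pm^q}{\Gamma(q+1)},\qquad B_q^\pm(y)=\frac{\mathbb E(Z-y)_\pm^q}{\Gamma(q+1)},$$
and write $r=n-1-q$.

*Step 1: Averaging over the SNR.* Here $k=1/(1+t)$. With $\theta=t/(1+t)$, condition (3) becomes
$$\mathbb E\{(Z-X)_+^n\,\psi(X+\theta(Z-X))\}=\mathbb E\{(Z-X)_-^n\,\psi(X+\theta(Z-X))\}$$
for all $\theta\in(0,1)$ and all continuous $\psi\ge0$ of compact support. Integrate against $\theta^q(1-\theta)^r\,d\theta$ and substitute $y=X+\theta(Z-X)$. The powers of $|Z-X|$ cancel. Tonelli's theorem and independence give, almost everywhere,
$$A_q^-B_r^+=A_q^+B_r^-.\tag{8}$$

At $q=0$, this says that the distribution function of $X$ is $B_{n-1}^-/(B_{n-1}^++B_{n-1}^-)$, whose denominator is positive. Above order $1/2$, local Sobolev spaces are closed under such quotients. By the smoothing property, $g\in H^s_{\rm loc}$ with $s>1/2-n$ therefore implies $f\in H^{s+n-1}_{\rm loc}$. The same holds with $f$ and $g$ exchanged. Since $n>1$, iteration shows that both densities are smooth.

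Consequently (8) holds everywhere. Its factors are smooth in $y$, and they and their $y$-derivatives are real analytic in $q$. For $q>0$ we have $(A_q^\pm)'=\mp A_{q-1}^\pm$, and likewise for $B_q^\pm$.

*Step 2: A differential equation.* Let $I$ be the open interval where $0<A_0^-<1$. On $I$, (8) at $q=0$ shows that $Z$ also has mass on both sides of $y$. All factors in (8) are thus positive, and $B_r^\pm=\lambda_qA_q^\pm$ for a positive function $\lambda_q(y)$.

For $-1<q<n-1$, differentiate this relation. It follows that both $u=A_{q+1}^+$ and $u=A_{q+1}^-$ solve
$$S_qu''+\tau_qu'-u=0,\qquad S_q=\frac{\lambda_q}{\lambda_{q+1}},\quad \tau_q=\frac{\lambda_q'}{\lambda_{q+1}}.\tag{9}$$
Their Wronskian $A_{q+1}^+A_q^-+A_q^+A_{q+1}^-$ is positive.

We now compare (9) with its derivative, in the spirit of Hahn's characterization of the classical orthogonal polynomials [8]. For $0<q<n-1$, differentiation shows that $A_q^\pm$ solve
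$$S_qv''+(S_q'+\tau_q)v'-(1-\tau_q')v=0.$$
They also solve (9) with index $q-1$. The two equations must be proportional:
$$S_q=(1-\tau_q')S_{q-1},\qquad S_q'+\tau_q=(1-\tau_q')\tau_{q-1}.\tag{10}$$
Dividing the second relation by the first gives
$$\frac{S_q'}{S_q}=\frac{\lambda_{q-1}'}{\lambda_{q-1}}-\frac{\lambda_q'}{\lambda_q}=\frac{S_{q-1}'}{S_{q-1}}.$$
So $S_q/S_{q-1}$ is constant in $y$, and $\tau_q''=0$ for $0<q<n-1$. By analyticity in $q$, this extends to $-1<q<n-1$. The second relation in (10) now gives $S_q'''=0$ for $0<q<n-1$. Letting $q\to0$, we find that $S_0$ is a polynomial of degree at most two.

In (9) with $q=0$, the solution $A_1^--A_1^+=y-\mathbb EX$ gives $\tau_0=y-\mathbb EX$. Inserting $A_1^-$ and differentiating gives Pearson's equation
$$(S_0f)'+(y-\mathbb EX)f=0\quad\text{on }I.\tag{11}$$

*Step 3: Identifying the solution.* By (11), $f>0$ on $I$. Since $X$ does not have all moments, $I$ is unbounded and $S_0$ has degree two. On each unbounded end of $I$, $f$ is then asymptotic to a positive multiple of one fixed power of $|y|$. By Lemma 2(b), that power is $-p$. The same holds for $g$. Thus the limits $g_\pm=\lim_{y\to\pm\infty}|y|^pg(y)$ exist and are not both zero.

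Fix $y\in I$ and let $q\downarrow-1$, so that $r\uparrow n$. Then $A_q^\pm(y)\to f(y)$ and $(n-r)B_r^\pm(y)\to g_\pm/\Gamma(p)$. Hence (8) forces $g_+=g_->0$.

The equation (11) for $g$ therefore holds on the whole line, with a positive quadratic. Its solution is proportional to $(1+x^2)^{-p/2}e^{\kappa\arctan x}$, where $x$ is an affine function of $y$. The equality $g_+=g_-$ gives $\kappa=0$. So $Z$ is Student, and by Lemma 1 so is $X$. Their scales agree by (6). Their centers agree by (8) at $q=0$, evaluated at the center of $Z$. ∎

### E. Heavy Tails: The Inverse Chi-Square Pair

Let $\alpha<n$. Changing the signs of both variables if necessary, assume $c_+>0$. Put
$$\sigma=n-\alpha,\qquad \pi(v)=c_+v_+^{-1-\alpha}+c_-v_-^{-1-\alpha},\qquad K=\phi\pi=c_+v_+^{\sigma-1}-c_-v_-^{\sigma-1}.$$
Since $n>1$, we can fix $\rho$ with $\beta<\rho<\min(1,\alpha)$. We expand (3) as $t\to0$. The leading term gives the following.

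**Lemma 5.** *After $c_+$ and $c_-$ are multiplied by a common positive constant,*
$$\phi f=K*f,\qquad \phi g=K*g.\tag{12}$$
*If $c_-=0$, both densities vanish on the negative axis. If $c_->0$, then $\sigma\le\alpha$. In either case both densities are smooth off the origin, and each equals $\pi(v)(1+O(|v|^{-\rho}))$ for $|v|\ge1$.*

*Proof.* See Appendix B. ∎

For $c_-=0$, (12) is the equation of the generalized stable laws studied by Jedidi, Simon and Wang [9]. It leaves a continuum of candidates. The next term of the expansion removes all but one.

**Lemma 6.** *If $\alpha<n$, then $\alpha=n/2$, and $f=g$ is proportional to $x_+^{-1-n/2}e^{-b/x}$ for some $b>0$.*

*Proof.* See Appendix C. ∎

Lemmas 3, 4 and 6 prove Theorem 2.

## IV. Implications of the Classification

The first consequence identifies the moment condition that singles out the Gaussian pair.

**Corollary 1.** *Let $p>2$, and suppose that at least one of $X,Z$ has a finite absolute moment of order $p-1$. The optimal estimator is linear at every SNR if and only if both are zero mean Gaussian. No smaller order suffices, even if it is imposed on both variables.*

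*Proof.* The hypothesis implies (1) and excludes the other two families of Theorem 2. The Student pair has all moments of order below $p-1$. ∎

**Corollary 2.** *A pair that is fully matched for two different exponents greater than $2$ is Gaussian.*

*Proof.* Each non-Gaussian density in Theorem 1 determines $p$. ∎

**Example 1.** For $p=4$, the centered Student density has characteristic function $(1+|\omega|)e^{-|\omega|}$. Away from the origin, the differential equation of [1, Theorem 1] reduces to the identity
$$(\partial_u-\partial_v)^3\big[(1+u)(1+v)e^{-u-v}\big]=0$$
on the ray $v=tu$. This pair has finite variance. Its MSE optimal estimator is linear only at $t=1$, by the matching condition of [1], while its $L_4$ optimal estimator is linear for every $t$.

**Example 2.** Theorem 4 of [1] states that linearity at two SNR values forces Gaussianity under MSE, and also under $L_p$ when a characteristic function is analytic. The densities of [4, Theorem 12] show that the $L_p$ assertion fails for even $p\ge6$.

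Let $Z$ be standard Gaussian and $f(x)\propto e^{-x^2/2}(1+\cos\omega x)$. Put $k=1/(1+t^2)$. The posterior is the $\mathcal N(ky,t^2k)$ law weighted by $1+\cos\omega x$. Hence $\mathbb E\{(X-ky)^{p-1}\mid Y=y\}$ contains the factor $\mathrm{He}_{p-1}(\omega t/\sqrt{1+t^2})$, where $\mathrm{He}_{p-1}$ is the probabilists' Hermite polynomial. If $\omega$ exceeds its largest zero, the estimator is linear at $p/2-1$ distinct values of $t$. Thus even the finite moment case of Corollary 1 cannot be deduced from two SNR values.

## V. Extension to Vector Spaces

The symmetry (4) acts separately on each line through the estimate. The Student pair therefore does not depend on the choice of norm.

**Theorem 3.** *Let $p>1$, and let $\boldsymbol X,\boldsymbol Z\in\mathbb R^m$ be independent, each with density proportional to*
$$(1+\boldsymbol x^T\Sigma^{-1}\boldsymbol x)^{-(p-1+m)/2},$$
*where $\Sigma$ is positive definite. For every norm and every $t>0$, the vector $\boldsymbol y/(1+t)$ minimizes $\mathbb E\{\|\boldsymbol X-\boldsymbol a\|^p\mid \boldsymbol X+t\boldsymbol Z=\boldsymbol y\}$ over $\boldsymbol a$.*

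*Proof.* The norm is arbitrary, so we may take $\Sigma=I$. The posterior risk is finite because $p+m>2$. Define $d,P_1,P_2$ as in Theorem 1, using Euclidean inner products and lengths. Then (4) holds for $\boldsymbol w^*=-td\,\boldsymbol w/|\boldsymbol w|^2$. This map preserves the measure
$$|\boldsymbol w|^n(P_1P_2)^{-(n+m)/2}d\boldsymbol w=\Big(\frac{P_1P_2}{|\boldsymbol w|^2}\Big)^{-(n+m)/2}\frac{d\boldsymbol w}{|\boldsymbol w|^m}$$
and reverses the direction of $\boldsymbol w$. The gradient of $\|\boldsymbol w\|^p$ exists almost everywhere, and is odd and homogeneous of degree $n$. Its posterior mean is therefore zero, and convexity gives optimality. ∎

## VI. Conclusion

For real $p>2$ and under (1), the optimal estimator is linear at every SNR precisely for the Gaussian, Student and inverse chi-square pairs. The last two have $p-1$ degrees of freedom. The exponent $\beta$ in the gain, which varies continuously under MSE, can take only the values $2$, $1$ and $1/2$. The three pairs also exist for $1<p<2$, but we have not proved that the list is complete there. Estimators with an intercept and the converse for vectors are also left open.

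## Appendix A: Proof of Lemma 2

*Step 1: Balance of the tails.* Put
$$T_+(R)=\mathbb P(X>R)+\mathbb P(Z>R),\qquad e(R)=R^{-n}\mathbb E\{W^n;W>R\}.$$
By (1), $e(R)=o(R^{-n})$. Fix $t$ and a bounded Lipschitz function $\chi$ that vanishes on $(-\infty,1+t]$. We claim that, as $R\to\infty$,
$$\phi(1-k)\,\mathbb E\chi(X/R)-\phi(k)\,\mathbb E\chi(tZ/R)=o(T_+(R))+O(e(R)).\tag{13}$$

Condition (3) gives $\mathbb E\{\phi(X/Y-k)\chi(Y/R)\}=0$. Where the integrand is nonzero, $X>R$ or $Z>R$, and $|X/Y|\le1+W/R$ by (2). So the event $W>R$ contributes $O(e(R))$, and off this event the integrand is bounded.

The events $\{X>R,|Z|>\sqrt R\}$ and $\{Z>R,|X|>\sqrt R\}$ have probability $o(T_+(R))$. On $\{X>R,|Z|\le\sqrt R\}$ the integrand is $\phi(1-k)\chi(X/R)+o(1)$, uniformly. On $\{Z>R,|X|\le\sqrt R\}$ it is $-\phi(k)\chi(tZ/R)+o(1)$. This proves (13). The same argument applies to the left tails.

*Step 2: Choice of scales.* We use Pólya peaks [10]. For $\epsilon>0$, the continuous function $R^{\alpha-\epsilon}T(R)$ tends to zero, while $R^{\alpha+\epsilon}T(R)$ is unbounded. Hence
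$$T(R)R^\alpha\min(R^\epsilon,S^{2\epsilon}R^{-\epsilon})$$
attains its maximum over $R\ge1$, at a point that tends to infinity with $S$. Such a point satisfies (5) with this $\epsilon$. Letting $\epsilon\to0$ produces the sequence $R_j$. Taking $s=1/R_j$ in (5) gives
$$T(R_j)\ge T(1)R_j^{-\alpha-\epsilon_j}.\tag{14}$$

For fixed $s>0$ we have $e(sR_j)=o(T(R_j))$. If $\alpha<n$, this follows from (14). If $\alpha\ge n$, then $\mathbb P(W>R)\le T(R)^2$ and (5) give $e(sR_j)=O(T(R_j)^2)$.

*Step 3: Parts (a) and (b).* By Helly's theorem, along a subsequence the ratios in (6) converge at continuity points. Call the right continuous, nonincreasing limits $U_\pm$ for $X$ and $V_\pm$ for $Z$. Their sum is at least $1$ on $(0,1)$, and each is at most $x^{-\alpha}$ on $(0,\infty)$. Apply (13) at $R=sR_j$ with $s$ small, and let $\chi$ approximate an indicator. This gives
$$\phi(1-k(t))\,U_\pm(x)=\phi(k(t))\,V_\pm(x/t)\qquad(x,t>0).$$

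Consider a side on which $U$ and $V$ are not both identically zero. If one of them were, then $k\equiv0$ or $k\equiv1$, contrary to Lemma 1. So both are positive near zero, which forces $0<k(t)<1$. Varying $t$ shows that both are positive everywhere.

With $H=((1-k)/k)^n$ we have $V(x/t)=H(t)U(x)$, and hence $V(xs)V(1)=V(x)V(s)$. Being monotone, $V$ is a multiple of a power. The bound $V(x)\le x^{-\alpha}$ identifies the power as $-\alpha$, so $H(t)=H(1)t^\alpha$. Lemma 1 excludes $\alpha=0$.

Rescale $Z$ so that $H(1)=1$, which proves (a). Repeating the construction for the rescaled pair gives $U_\pm=V_\pm$. This proves (b), whose last assertion follows from (14).

*Step 4: Part (c).* Take any sequence $R\to\infty$ on which $T_+(R)\ge R^{-n}$. Let $U,V$ now be subsequential limits, on $(1,\infty)$, of $\mathbb P(X>xR)/T_+(R)$ and $\mathbb P(Z>xR)/T_+(R)$. By (13) with $t=x/z$,
$$x^\alpha U(x)=z^\alpha V(z)\quad\text{whenever }1/x+1/z<1.$$
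So $U$ and $V$ are the same multiple of $x^{-\alpha}$. Consequently, as $R\to\infty$ subject to $T_+(R)\ge R^{-n}$,
$$T_+(4R)=2^{-\alpha}T_+(2R)+o(T_+(R)),\qquad \mathbb P(X>2R)=\mathbb P(Z>2R)+o(T_+(R)).\tag{15}$$

Fix $a\in(\alpha,n)$. Call $R$ good if $T_+(R)\ge R^{-n}$ and $T_+(2R)\ge2^{-a}T_+(R)$. By (6) and (14), $R_j$ is good for large $j$. By (15), if $R$ is large and good, then $2R$ is good. Induction and (15) show that both $\mathbb P(X>R)$ and $\mathbb P(Z>R)$ are at least $cR^{-a}$ for all large $R$. Since
$$\mathbb EW^n=n\int_0^\infty R^{n-1}\big[\mathbb P(X>R)\mathbb P(Z<-R)+\mathbb P(Z>R)\mathbb P(X<-R)\big]dR$$
is finite, both left tails have finite moments of order $n-a$. ∎

## Appendix B: Proof of Lemma 5

If $c_->0$, parts (b) and (c) of Lemma 2 give $\sigma\le\alpha$. Together with part (c), this shows that $|K|*f$ and $|K|*g$ are locally integrable in all cases.

*Step 1: The limit equation.* Put $R=R_j$ and $N=R^{-\alpha}+T(R)$. Pass to a subsequence on which $R^{-\alpha}/N\to a_0$ and $T(R)/N\to a_1$. Let $\Theta$ be independent of $(X,Z)$ and uniform on $[1,2]$. Set $t=\Theta/R$, $V=tZ$ and $\eta=t^\beta$. For continuous $\psi$ supported in $[-M_0,M_0]$, averaging (3) over $\Theta$ gives
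$$\mathbb E\{\phi(V-\eta X)\psi(X+V)\}=0.$$
Fix $0<\delta<1$ and $M>2M_0+4$, and split this expectation into three parts.

(i) *The event $|X|>M$.* Given $X=x$, the integrand is $O(|x|^n)$. It vanishes unless $Z$ has the opposite sign and $|Z|\ge R|x|/4$. Given $Z$ as well, it is nonzero with probability at most $8M_0/|x|$. By (5), the part $X<-M$ is therefore at most
$$C\,T(R)\,\mathbb E\{|X|^{\sigma-1/2};X<-M\}$$
in absolute value. This moment is finite by Lemma 2(c). If $\sigma\le\alpha$, the same bound handles $X>M$.

If $\sigma>\alpha$, choose $r$ with $\max(\alpha,\sigma-1)<r<\sigma$. Then $\mathbb P(Z<-u)\le Cu^{-r}$ and $n-1-r<\alpha$, so the part $X>M$ is $O(R^{-r})=o(N)$. In both cases, part (i) divided by $N$ tends to zero as $j\to\infty$ and then $M\to\infty$.

(ii) *The event $|X|\le M$, $|V|\le\delta$.* Only $|X|\le M_0+1$ contributes, and there
$$|\phi(V-\eta X)+\eta^n\phi(X)|\le C(|V|^n+|V|\eta^{n-1}).$$
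For large $j$, (5) gives
$$\mathbb E\{|V|^n;|V|\le\delta\}\le CR^{-n}+C\int_{1/R}^\delta s^{n-1}T(sR)\,ds\le CR^{-n}+C\delta^{\sigma/2}T(R).$$
Since $\eta^n=\Theta^\alpha R^{-\alpha}$, Hölder's inequality shows that part (ii) divided by $N$ equals
$$-a_0\,\mathbb E\Theta^\alpha\;\mathbb E\{\phi(X)\psi(X)\}+O(\delta^{\sigma/(2n)})+o(1).$$

(iii) *The event $|X|\le M$, $|V|>\delta$.* By (6), this part divided by $N$ tends to
$$a_1\,\mathbb E\Theta^\alpha\int_{|v|>\delta}K(v)\,\mathbb E\{\psi(X+v);|X|\le M\}\,dv.$$

Letting $\delta\to0$ and $M\to\infty$ yields $a_0\phi f=a_1K*f$. Neither $\phi f$ nor $K*f$ vanishes identically. For $K*f$ this is clear if $c_-=0$. If $c_->0$, then $\sigma\le\alpha$, and dominated convergence gives
$$L^{-\sigma}\int_L^{2L}K*f\;\longrightarrow\;\int_1^2K>0\qquad(L\to\infty).$$
As $a_0+a_1=1$, both constants are positive. Absorb $a_1/a_0$ into $c_\pm$.

The pair $(Z,X)$ has the same gain and the same limits (6), so $g$ satisfies the same equation. This proves (12). If $c_-=0$, the right sides of (12) are nonnegative, so $f=g=0$ on the negative axis.

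*Step 2: Smoothness and tails.* Iterating the smoothing property in (12) shows that $f$ and $g$ are smooth off the origin. We estimate $g$; the argument for $f$ is identical.

We first show that $(|K|*g)(z)=O(|z|^{\sigma-1})$ for $|z|\ge1$. If $\sigma\ge1$, this follows from the support of $g$ when $c_-=0$, and from $\mathbb E|Z|^{\sigma-1}<\infty$ when $c_->0$.

If $\sigma<1$, put $\kappa(v)=|v|^{\sigma-1}\mathbf 1\{|v|\le1\}$. Then (12) gives $g\le C+C\kappa*g$ for $|z|\ge1$. A sufficiently high convolution power of $\kappa$ is bounded, so iteration shows that $g$ is bounded at infinity. Now (12) gives $g(z)=O(|z|^{-n})$. Splitting the convolution at $|z-x|=|z|/2$ gives
$$(|K|*g)(z)\le C|z|^{\sigma-1}+C|z|^{\sigma-n}\le C|z|^{\sigma-1}.$$

It follows that $g\le C\pi$ on $|x|\ge1/2$. Now write
$$(K*g)(z)-K(z)=\int[K(z-x)-K(z)]g(x)\,dx.$$
The range $|x|\le|z|/2$ contributes at most $C|z|^{\sigma-1-\rho}\mathbb E|Z|^\rho$. The remaining range contributes $O(|z|^{\sigma-1-\alpha})$, by $g\le C\pi$ and scaling. The scaled integral converges because either $c_-=0$ or $\sigma\le\alpha$. Dividing by $\phi(z)$ completes the proof. ∎

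## Appendix C: Proof of Lemma 6

Put
$$\gamma=\frac\alpha\sigma=\frac\beta{1-\beta},\qquad \eta=t^\beta,\qquad \theta=1-k=\frac\eta{1+\eta},\qquad g_t(v)=t^{-1-\alpha}g(v/t).$$
Condition (3) says that
$$\int\phi(v-\theta y)f(y-v)g_t(v)\,dv=0.\tag{16}$$
By Lemma 5 the integral is continuous in $y\ne0$, so (16) holds for every such $y$. That lemma also gives
$$|g_t(v)-\pi(v)|\le C(t/|v|)^\rho\,\pi(v)\qquad(|v|\ge t).\tag{17}$$

*Step 1: The second order term.* The contribution of small $v$ to (16) depends on the unknown bulk of $g$. We let $t$ depend on $y$ so that, after normalization, this contribution is the same for all $y$.

Fix $y>0$ with $f(y)>0$. For large $L$, define $t$ by $\theta y/t=L^{1-\beta}$, and put $\ell=tL$. Then $\ell^{1-\beta}=y/(1+\eta)$. As $L\to\infty$, we have $t\to0$ and
$$\ell\to\ell_0:=y^{1+\gamma},\qquad \ell^\sigma=\frac{y^n}{(1+\eta)^n},\qquad \eta\sim y^\gamma L^{-\beta}.\tag{18}$$
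Moreover,
$$\int_{|v|\le\ell}\phi(v-\theta y)g_t(v)\,dv=\ell^\sigma Q(L),\qquad Q(L)=L^{-\sigma}\mathbb E\{\phi(Z-L^{1-\beta});|Z|\le L\},$$
and $Q$ does not depend on $y$.

Define
$$r_\ell(v)=f(y-v)-f(y)\mathbf 1\{|v|\le\ell\},\qquad J(y)=\int|v|^{n-1}\pi(v)r_{\ell_0}(v)\,dv.$$
Note that $r_\ell(v)=O(|v|)$ near zero. We claim that
$$\int\phi(v-\theta y)\,r_\ell\,g_t\,dv=\int Kr_\ell\,dv-n\eta yJ(y)+o(\eta).\tag{19}$$

First, splitting at $|v|=t$ and using (17) gives
$$\int\phi\,r_\ell\,(g_t-\pi)\,dv=O(t^{1+\sigma})+O(t^\rho)=o(\eta).$$
Next, consider $\eta^{-1}\int[\phi(v-\theta y)-\phi(v)]r_\ell g_t\,dv$. On $|v|\le\eta$ the bracket is $O(\eta^n)$, and $\eta^ng_t$ is the density of $tZ$. This range contributes at most $C\,\mathbb E\min(1,t|Z|/\eta)$, which tends to zero because $\beta<1$. On $|v|>\eta$ the integrand, including the factor $\eta^{-1}$, is bounded by $C|v|^{n-1}\pi(v)|r_\ell(v)|$. Dominated convergence gives the limit $-nyJ(y)$, which proves (19).

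By (12),
$$\int Kr_\ell\,dv=f(y)\Big[y^n-\frac{c_+-c_-}{\sigma}\ell^\sigma\Big].$$
Insert these expressions into (16) and divide by $f(y)\ell^\sigma$. Using (18), we obtain
$$\lim_{L\to\infty}L^\beta\Big[Q(L)+1-\frac{c_+-c_-}\sigma\Big]=ny^\gamma\Big[\frac{J(y)}{y^{n-1}f(y)}-1\Big].$$
The left side does not depend on $y$. Hence there is a constant $D$ such that
$$J(y)=y^{n-1}f(y)(1+Dy^{-\gamma})\tag{20}$$
whenever $y>0$ and $f(y)>0$.

*Step 2: The form of the density.* Off the origin, $K'(v)=(\sigma-1)|v|^{n-1}\pi(v)$. Integration by parts gives
$$(K*f)'(y)=(\sigma-1)J(y)+(c_++c_-)\ell_0^{\sigma-1}f(y).$$
Since $\ell_0^{\sigma-1}=y^{n-1-\gamma}$, equations (12) and (20) yield
$$(y^nf)'=y^{n-1}f\cdot(\sigma-1+b\gamma y^{-\gamma}),\qquad b\gamma=(\sigma-1)D+c_++c_-.$$
We know that $f\sim c_+y^{-1-\alpha}$ at infinity, and a positive solution of this equation cannot reach zero at a point $y>0$. Therefore
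$$f(y)=c_+y^{-1-\alpha}\exp(-by^{-\gamma})\qquad(y>0).\tag{21}$$
Integrability requires $b>0$.

*Step 3: There is only one tail.* Suppose that $c_->0$. Reflection gives a formula of the form (21) on the negative axis. So $f$ is smooth on $\mathbb R$ and vanishes to infinite order at zero. As $y\downarrow0$, the right side of (20) tends to zero, whereas
$$J(y)\to\int|v|^{n-1}\pi(v)f(-v)\,dv>0.$$
This contradiction shows that $c_-=0$.

*Step 4: The exponent.* Put $\xi=by^{-\gamma}$, and for $0<x<1$ put $s=x^{-\gamma}-1$. Then
$$f(xy)=f(y)x^{-1-\alpha}e^{-\xi s},\qquad x^{-1-\alpha}|dx|=\gamma^{-1}x^{-\gamma(\sigma-1)}ds,\qquad y^\alpha=(b/\xi)^\sigma.$$

Suppose first that $\sigma\ne1$. Equation (12) becomes
$$\int_0^\infty[(1-x)x^{-\gamma}]^{\sigma-1}e^{-\xi s}\,ds=C\xi^{-\sigma}\qquad(\xi>0).$$
By uniqueness of Laplace transforms, $(1-x)x^{-\gamma}$ is proportional to $s$. Thus $(1-x)/(1-x^\gamma)$ is constant, and $\gamma=1$.

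Suppose instead that $\sigma=1$, so that $\gamma=\alpha$ and $c_+=b\alpha$. Dividing (20) by $c_+f(y)$ gives
$$\int_0^1\frac{x^{-1-\alpha}e^{-\xi s}-1}{1-x}\,dx+\log\frac\xi b=\frac1{\alpha\xi}+\frac D{c_+}.$$
Differentiating in $\xi$, we obtain
$$\int_0^\infty\frac{s}{\alpha(1-x)}e^{-\xi s}\,ds=\frac1\xi+\frac1{\alpha\xi^2}.$$
Hence $s/(1-x)=\alpha+s$, that is, $x=\alpha/(\alpha+s)$. But $x=(1+s)^{-1/\alpha}$, so letting $s\to\infty$ gives $\alpha=1$. Again $\gamma=1$.

In both cases $\alpha=\sigma=n/2$, and (21) is the asserted density. The same argument applies to $g$, with the same $c_+$. Normalization determines $b$ from $c_+$, so $f=g$. ∎
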